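\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\df}{\mathrm{d}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Gap}{\operatorname{Gap}}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf The Spectral Telescope: A Proof Based on the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The spectral telescope of Qin and Wang bounds the spectral gap of a random-scan Gibbs sampler on a general domain by a product of gaps of simpler samplers.
We prove it in full from the definition of the gap, using Pythagoras' theorem once and the triangle inequality once.
The idea, borrowed from the analysis of expander graphs, is that a kernel with gap~$\gamma$ is $\gamma$ times an exact sampler plus a remainder of norm at most $1-\gamma$.
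In contrast to the usual variance argument, the proof needs no Dirichlet form, variational principle, positive semi-definiteness or reversibility.
We also give short derivations of the three bounds that accompany the telescope, including spectral independence on general state spaces.
A Gaussian example shows that the telescope can hold with equality.
\end{abstract}

\section{Introduction}

A random-scan Gibbs sampler explores a multivariate distribution by repeatedly redrawing a random block of coordinates from its conditional distribution.
Its $L^2$ convergence rate is determined by its spectral gap, which is usually hard to compute in high dimensions.
One successful strategy is to fix coordinates one at a time and to account for the loss at each step.
This work concerns the inequality that underlies the strategy, and how little is needed to prove it.

Inductions of this kind were used for Kac's model by \citet{carlen2003}.
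On finite domains, the local-to-global theorem of \citet{alev2020} led to the technique of spectral independence \citep{anari2020,feng2021}.
For general domains, \citet[Theorem~2]{qin2022} established the inequality in the form considered here and named it the spectral telescope.
Their proof expands a quadratic form into three terms and treats each term separately.

Shorter proofs are known.
\citet{chen2022} express the gap as a ratio of variances and follow the variance as coordinates are revealed.
Versions of this argument appear in \citet{liu2023} and \citet{alev2024} and, in an operator setting, in \citet{hayakawa2026}.
On general domains, \citet{qin2023} extend the telescope to two arbitrary block sizes by decomposing Dirichlet forms, and \citet{qin2025} places such decompositions in a common framework.
These arguments all reach the gap through its variational characterization.

Our contribution is a proof of the telescope, restated as Theorem~\ref{thm:gap}, that bypasses this characterization and bounds the operator norm directly.
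It uses no more about the samplers than their two-stage structure and the stationarity of their targets.
We then recover the three bounds of \citet{qin2022} in Corollary~\ref{cor:bounds}.
The last of them was originally obtained by coupling two auxiliary chains and passing from a Wasserstein divergence to total variation and then to $L^2$.
Here it follows from a short Lipschitz estimate.

The device behind our proof, Lemma~\ref{lem:split}, is not new.
It is the matrix decomposition of \citet{rozenman2005}, with which \citet{reingold2006} simplified the analysis of the zig-zag product of graphs.
The closest use that we know of is in \citet{alev2024}, who compare an up-down walk with a variant whose coordinates are selected by an expander.
Their local-to-global theorem, however, is proved by the chain rule for variance and entropy.
We have not seen the decomposition used to prove the telescope.

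We close this section with an outline of the proof.
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} states the results and compares our argument with the variance argument.
Section~\ref{sec:example} treats an example.
The proofs are in Section~\ref{sec:derivation}, and that of the telescope occupies only Section~\ref{ssec:proof}.

\subsection{The triangle inequality: High level ideas}

Let $l \leq k$.
To choose $l$ coordinates at random, one may choose a set $A$ of $k$ coordinates and then choose $l$ elements of~$A$.
So the sampler $K$ with block size~$l$ is an average of samplers $Q_A$, each working inside one set~$A$.
The sampler $\bar K$ with block size~$k$ is the same average of the exact updates $P_A$ of these sets.

Imagine that each $Q_A$ performed the exact update $P_A$ with probability~$\gamma$.
Then $K$ would perform a step of $\bar K$ with probability~$\gamma$, and would inherit a fraction~$\gamma$ of its gap.
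Taken literally, this is far too much to ask.
But if $Q_A$ has gap at least~$\gamma$ whenever the coordinates outside $A$ are fixed, it is true in the only sense that matters: $Q_A - \gamma P_A$ has $L^2$ norm at most $1-\gamma$.
The same then holds for the average $K - \gamma \bar K$, and therefore
\[
\|K\| \leq \gamma \|\bar K\| + 1 - \gamma
\]
on functions with mean zero.
This inequality is the spectral telescope.

\section{Preliminaries} \label{sec:prelim}

Let $\nu$ be a probability measure.
We write $\langle \cdot,\cdot \rangle_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $L^2(\nu)$, and put $\nu f = \int f \, \df\nu$.
The subspace of functions with $\nu f = 0$ is $L_0^2(\nu)$.

A Markov kernel $K$ acts on functions by $Kf(x) = \int f(x') \, K(x,\df x')$.
If $\nu$ is stationary for~$K$, then $K$ fixes constants, maps $L_0^2(\nu)$ into itself, and does not increase $L^2$ norms.
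Let
\[
\|K\|_\nu = \sup \{ \|Kf\|_\nu : \, f \in L_0^2(\nu), \ \|f\|_\nu \leq 1 \}.
\]
As in \citet{qin2022}, the spectral gap of $K$ is $1 - \|K\|_\nu \in [0,1]$.
We use this definition whether or not $K$ is reversible.

The next lemma is due to \citet{rozenman2005} for regular directed graphs.
Its one-line proof is included in Section~\ref{ssec:proof}.

\begin{lemma} \label{lem:split}
Suppose that $\nu$ is stationary for $K$ and that $0 \leq \gamma \leq 1 - \|K\|_\nu$.
Then, for every $f \in L^2(\nu)$,
\[
\|Kf - \gamma \, \nu f\|_\nu \leq (1-\gamma) \|f\|_\nu .
\]
\end{lemma}

\section{A Two-Stage Structure} \label{sec:main}

\subsection{Gibbs samplers and their two-stage forms}

Let $n \geq 2$, and let $(\X_i, \mathcal{B}_i, \mu_i)$, $i \in [n] = \{1,\dots,n\}$, be $\sigma$-finite measure spaces.
Let $(X_1,\dots,X_n)$ have an everywhere defined density $\pi$ with respect to $\mu_1 \times \dots \times \mu_n$.
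For $\Lambda \subset [n]$, write $-\Lambda = [n] \setminus \Lambda$, and let $\pi_\Lambda$ be the marginal density of $X_\Lambda = (X_i)_{i \in \Lambda}$.

Call a pair $(\Lambda,y)$ \emph{admissible} if $0 < \pi_\Lambda(y) < \infty$, so that the conditional density of $X_{-\Lambda}$ given $X_\Lambda = y$ is defined by the usual ratio.
The empty condition $\Lambda = \emptyset$ counts as admissible.
When an admissible pair is fixed, $\varpi$ denotes this conditional distribution.

For $\Gamma \subset -\Lambda$, let $P_\Gamma$ be the kernel that redraws the coordinates in $\Gamma$ from their conditional distribution given all the others.
It leaves $\varpi$ stationary.
The Gibbs sampler targeting $\varpi$ with block size~$l$ is
\[
K = \avg_{\Gamma \subset -\Lambda, \, |\Gamma| = l} P_\Gamma ,
\]
where $\avg$ is the uniform average.
Let $\bar K$ be the sampler with block size~$k$, where $l \leq k \leq n - |\Lambda|$.
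A uniform $l$-subset of a uniform $k$-subset is a uniform $l$-subset.
Hence, with $A$ ranging over the $k$-subsets of $-\Lambda$,
\begin{equation} \label{eq:twostage}
\bar K = \avg_A P_A, \qquad K = \avg_A Q_A, \qquad \text{where } Q_A = \avg_{\Gamma \subset A, \, |\Gamma| = l} P_\Gamma .
\end{equation}

\subsection{The spectral telescope}

Let $\gap(\Lambda,y,l) = 1 - \|K\|_\varpi$.
For $1 \leq l \leq m \leq n$, let $\Gap(m,l)$ be the infimum of $\gap(\Lambda,y,l)$ over admissible pairs with $|\Lambda| = n-m$.
Thus $\Gap(n,l)$ is the gap of the sampler targeting $\pi$ itself.

\begin{theorem}[Spectral Telescope] \label{thm:gap}
For $1 \leq l \leq k \leq m \leq n$,
\[
\Gap(m,l) \geq \Gap(m,k) \, \Gap(k,l).
\]
Consequently, for $1 \leq l \leq n-1$,
\[
\Gap(n,l) \geq \prod_{m=l+1}^n \Gap(m,m-1).
\]
\end{theorem}

The case $k = m-1$ and the product bound make up Theorem~2 of \citet{qin2022}.
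For general $k$, see \citet[Section~6.2]{qin2023}.

\subsection{Correlation coefficients, random walks, and spectral independence}

Three further objects are used to bound the factors $\Gap(m,m-1)$.
Fix an admissible pair with $m = n - |\Lambda| \geq 2$, and relabel the free coordinates as $1,\dots,m$.
Let $Y = (Y_1,\dots,Y_m) \sim \varpi$.
Write $\varpi_i$ for the distribution of $Y_i$, and $\Pi^j_{i,x}$ for that of $Y_j$ given $Y_i = x$.

The first object is the \emph{correlation coefficient} $s(\Lambda,y)$.
It is the least $s \geq 0$ such that
\begin{equation} \label{eq:s}
\E \Big[ \Big( \sum_{i=1}^m f_i(Y_i) \Big)^2 \Big] \leq s \, m \sum_{i=1}^m \|f_i\|_{\varpi_i}^2
\qquad \text{for all } f_i \in L_0^2(\varpi_i).
\end{equation}

The second is a \emph{random walk} $R$ on pairs $(i,x)$ with $x \in \X_i$.
From $(i,x)$, it picks $j \in [m]$ uniformly and moves to $(j,x')$, where $x' \sim \Pi^j_{i,x}$ (so $x' = x$ if $j = i$).
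The distribution $\varphi$ of $(I,Y_I)$, with $I$ uniform and independent of~$Y$, is stationary for~$R$.
Let $g(\Lambda,y) = 1 - \|R\|_\varphi$.

The third is an \emph{influence matrix}.
This is a nonnegative $m \times m$ matrix $\Phi = (\phi_{i,j})$ with zero diagonal for which there are measurable symmetric functions $d_i : \X_i^2 \to [0,\infty)$, vanishing exactly on the diagonal, and a constant $C < \infty$, with the following properties.
\begin{enumerate}
\item[(H1)] For each $i$, the function $x' \mapsto \int d_i(x,x') \, \varpi_i(\df x)$ belongs to $L^2(\varpi_i)$.
\item[(H2)] The total variation distance between $\Pi^j_{i,x}$ and $\Pi^j_{i,x'}$ is at most $C d_i(x,x')$.
\item[(H3)] There is a coupling $(Z,Z')$ of $\Pi^j_{i,x}$ and $\Pi^j_{i,x'}$ with $\E \, d_j(Z,Z') \leq \phi_{i,j} \, d_i(x,x')$.
\end{enumerate}
The last two are required for $i \neq j$ and for all $x, x'$ outside some $\varpi_i$-null set.
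Let $r(\Phi)$ be the spectral radius of~$\Phi$.

\begin{corollary} \label{cor:bounds}
Let $2 \leq m \leq n$, and let $(\Lambda,y)$ range over the admissible pairs with $|\Lambda| = n-m$.
\begin{enumerate}
\item[(a)] $\Gap(m,m-1) \geq 1 - \sup s(\Lambda,y)$.
\item[(b)] $\Gap(m,m-1) \geq \inf g(\Lambda,y)$.
\item[(c)] If every pair has an influence matrix with $r(\Phi) \leq \eta_m < m-1$, then $\Gap(m,m-1) \geq (m-1-\eta_m)/m$.
\end{enumerate}
By Theorem~\ref{thm:gap}, the product of any of these bounds over $m = l+1,\dots,n$ is a lower bound on $\Gap(n,l)$.
\end{corollary}

These are Corollaries~3 to~5 of \citet{qin2022}.

\subsection{Additional remarks}

The simplest earlier proof of Theorem~\ref{thm:gap} known to us is the variance argument mentioned in the introduction.
Starting from the definition of the gap, it has five steps.
\begin{enumerate}
\item Show that Gibbs samplers are self-adjoint and positive semi-definite.
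\item Use the Rayleigh formula for the norm of such an operator to identify the gap with the best constant in a Poincar\'e inequality.
\item Identify the Dirichlet form of a Gibbs sampler with an average of conditional variances.
\item Choose the block in two stages, as in~\eqref{eq:twostage}.
\item Apply the Poincar\'e inequality conditionally, integrate, and apply it again.
\end{enumerate}
Our proof keeps step~4 and the integration in step~5.
It has no counterpart of steps 1 to~3, and uses only Lemma~\ref{lem:split} and the triangle inequality besides.
The variance argument is also short once those three steps are granted, and it has the merit of extending to entropy.
The simplification is that they no longer have to be proved or quoted.

Since these steps are absent, the proof applies word for word to kernels that do not satisfy them.
For each $k$-subset $A$ of $[n]$, let $Q_A$ be \emph{any} Markov kernel that does not move $x_{-A}$.
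Suppose that, for almost every $x_{-A}$, it preserves the conditional distribution of $X_A$ and has gap at least~$\gamma \in [0,1]$.
Then
\begin{equation} \label{eq:nonrev}
\text{the gap of } \avg_A Q_A \text{ is at least } \gamma \Gap(n,k).
\end{equation}
A Poincar\'e inequality alone cannot give such a conclusion: a rotation of a finite cycle satisfies one, yet has norm~$1$.
For reversible kernels, a bound of the form~\eqref{eq:nonrev} is in \citet[Corollary~4]{qin2023}.
Other bounds for non-reversible kernels are given by \citet{qin2025}.

\section{An Example} \label{sec:example}

Let $0 \leq \theta < 1/(n-1)$.
Let $\pi$ be the centered Gaussian density whose precision matrix has diagonal entries~$1$ and off-diagonal entries~$-\theta$.
Gibbs samplers for Gaussian targets are well understood \citep{amit1996,roberts1997}, and we use this one only as a test of sharpness.

When $n-m$ coordinates are fixed, the other $m$ have a precision matrix of the same form.
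Their pairwise correlation is $\rho_m = \theta/[1-(m-2)\theta]$.
Changing $Y_i$ from $x$ to $x'$ translates the conditional distribution of $Y_j$ by $\rho_m (x'-x)$.
Thus (H1) to (H3) hold with $d_i(x,x') = |x-x'|$ and $\phi_{i,j} = \rho_m$, and we may take $\eta_m = (m-1)\rho_m$.
Corollary~\ref{cor:bounds} gives
\begin{equation} \label{eq:gauss}
\Gap(n,l) \geq \prod_{m=l+1}^n \frac{m-1}{m} \cdot \frac{1-(m-1)\theta}{1-(m-2)\theta}
= \frac{l}{n} \cdot \frac{1-(n-1)\theta}{1-(l-1)\theta}.
\end{equation}
On the other hand, for $f(x) = \sum_i x_i$ and $|\Gamma| = l$,
\[
P_\Gamma f(x) = \frac{1+\theta}{1-(l-1)\theta} \sum_{j \notin \Gamma} x_j .
\]
Averaging over $\Gamma$ shows that $f$ is an eigenfunction of $K$, and its eigenvalue is one minus the right side of~\eqref{eq:gauss}.
So equality holds in~\eqref{eq:gauss}, and hence in the product bound of Theorem~\ref{thm:gap}.

Now consider the sampler that picks a uniform pair $i<j$, redraws $x_i$, and then redraws $x_j$.
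For $\theta > 0$, this sweep of the pair is not reversible.
Given the other coordinates, its norm is at most the maximal correlation of the pair, which for a bivariate Gaussian is the absolute value of the ordinary correlation \citep{gebelein1941}, here $\rho_2 = \theta$.
By~\eqref{eq:nonrev}, the sampler has gap at least $(1-\theta)\Gap(n,2) = 2[1-(n-1)\theta]/n$.

\section{Derivation of Main Results} \label{sec:derivation}

\subsection{The spectral telescope} \label{ssec:proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Write $f = c + h$ with $c = \nu f$.
Then $Kf - \gamma c = (1-\gamma)c + Kh$, and both $h$ and $Kh$ have mean zero.
By Pythagoras' theorem,
\[
\|Kf - \gamma c\|_\nu^2 = (1-\gamma)^2 c^2 + \|Kh\|_\nu^2 \leq (1-\gamma)^2 \big( c^2 + \|h\|_\nu^2 \big) = (1-\gamma)^2 \|f\|_\nu^2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Fix an admissible pair with $|\Lambda| = n-m$ and a function $f \in L_0^2(\varpi)$.
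Put $\gamma = \Gap(k,l)$, and let $A$ be a $k$-subset of $-\Lambda$.

Fix the coordinates outside $A$, and let $\nu$ be the conditional distribution of those in~$A$.
For $\varpi$-almost every choice, the fixed values are admissible, because a density is almost surely positive and finite under its own distribution.
Then $P_A$ is integration against $\nu$, while $Q_A$ is the sampler targeting $\nu$ with block size~$l$, whose gap is at least~$\gamma$.
Apply Lemma~\ref{lem:split}, square, and integrate over the fixed coordinates to get
\[
\|Q_A f - \gamma P_A f\|_\varpi \leq (1-\gamma) \|f\|_\varpi .
\]
By~\eqref{eq:twostage} and the triangle inequality,
\[
\begin{aligned}
\|Kf\|_\varpi &\leq \gamma \|\bar K f\|_\varpi + \avg_A \|Q_A f - \gamma P_A f\|_\varpi \\
&\leq \big\{ \gamma [1 - \Gap(m,k)] + 1 - \gamma \big\} \|f\|_\varpi .
\end{aligned}
\]
That is, $\gap(\Lambda,y,l) \geq \gamma \Gap(m,k)$.
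The infimum over $(\Lambda,y)$ gives the first assertion, and iterating it with $k = m-1$ gives the second.
\end{proof}

\subsection{Correlation coefficients and random walks}

For the rest of the paper, fix an admissible pair with $|\Lambda| = n-m$, and write $s = s(\Lambda,y)$.

\begin{proof}[Proof of Corollary~\ref{cor:bounds}(a)]
Let $\bar K$ have block size $m-1$, let $f \in L_0^2(\varpi)$, and put $f_i(Y_i) = \E[f(Y) \mid Y_i]$.
Then $\bar K f(Y) = m^{-1} \sum_i f_i(Y_i)$ and $\|f_i\|_{\varpi_i}^2 = \E[f(Y) f_i(Y_i)]$.
By~\eqref{eq:s},
\[
\|\bar K f\|_\varpi^2 \leq \frac{s}{m} \sum_i \|f_i\|_{\varpi_i}^2 = s \langle f, \bar K f \rangle_\varpi \leq s \|f\|_\varpi \|\bar K f\|_\varpi .
\]
Hence $\|\bar K\|_\varpi \leq s$.
\end{proof}

This is the standard bound on a sum of orthogonal projections; see \citet{bjorstad1991}.

\begin{proof}[Proof of Corollary~\ref{cor:bounds}(b)]
Given $f_i \in L_0^2(\varpi_i)$, define $F \in L_0^2(\varphi)$ by $F(i,x) = f_i(x)$.
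Then
\[
\E \Big[ \Big( \sum_i f_i(Y_i) \Big)^2 \Big] = m^2 \langle F, RF \rangle_\varphi \leq m^2 \|R\|_\varphi \|F\|_\varphi^2 = \|R\|_\varphi \, m \sum_i \|f_i\|_{\varpi_i}^2 .
\]
So $s \leq 1 - g(\Lambda,y)$, and (a) applies.
\end{proof}

\subsection{Spectral independence}

We use a known route from Lipschitz contraction to an $L^2$ bound \citep[see, e.g.,][]{ollivier2009,hairer2014}.
As in Dobrushin's method, we keep one Lipschitz constant for each coordinate.

\begin{proof}[Proof of Corollary~\ref{cor:bounds}(c)]
On the Hilbert space $\bigoplus_i L_0^2(\varpi_i)$, with elements $F = (f_1,\dots,f_m)$, define the bounded operator
\[
(TF)_i(x) = \sum_{j \neq i} \int f_j \, \df \Pi^j_{i,x} .
\]
It is self-adjoint, since $\langle F, TF' \rangle = \sum_{i \neq j} \E[f_i(Y_i) f'_j(Y_j)]$.
The left side of~\eqref{eq:s} equals $\|F\|^2 + \langle F, TF \rangle$, so $s \leq (1 + \|T\|)/m$.
By (a), it suffices to prove that $\|T\| \leq r(\Phi)$.

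Say that $v \in [0,\infty)^m$ \emph{controls} $F$ if, for each $i$, we have $|f_i(x) - f_i(x')| \leq v_i \, d_i(x,x')$ for all $x,x'$ in a set $E_i$ of full $\varpi_i$-measure.
We need three observations.
\begin{enumerate}
\item If $F$ is bounded, then some $v$ controls $TF$, by (H2).
\item If $v$ controls $F$, then $\Phi v$ controls $TF$.
Indeed, $\varpi_j = \int \Pi^j_{i,x} \, \varpi_i(\df x)$.
So, for $x$ outside a null set, $\Pi^j_{i,x}$ is concentrated on $E_j$ and integrates $|f_j|$.
For two such points $x,x'$, outside the null set in (H3) as well, the coupling gives $|\E f_j(Z) - \E f_j(Z')| \leq \phi_{i,j} v_j \, d_i(x,x')$.
Now sum over $j \neq i$.
\item If $v$ controls $F$, then $\|F\| \leq C' \|v\|_\infty$, where $C' < \infty$ does not depend on $F$ or~$v$.
Indeed, $f_i$ has mean zero, so $|f_i(x')| \leq v_i \int d_i(x,x') \, \varpi_i(\df x)$ on $E_i$, and (H1) applies.
\end{enumerate}
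Let $F$ be bounded with $\|F\| = 1$.
The observations give a vector $v$ such that $\|T^t F\| \leq C' \|\Phi^{t-1} v\|_\infty$ for all $t \geq 1$.
By Gelfand's formula, $\limsup_t \|T^t F\|^{1/t} \leq r(\Phi)$.
Moreover, $\|T^t F\|^2 = \langle F, T^{2t} F \rangle \leq \|T^{2t} F\|$, so $\|TF\| \leq \|T^t F\|^{1/t}$ whenever $t$ is a power of~$2$.
Therefore $\|TF\| \leq r(\Phi)$.
Since bounded $F$ are dense, $\|T\| \leq r(\Phi)$.
\end{proof}

\end{document}
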